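# A Short Convergence Proof of the Constrained BA Algorithm for Rate-Distortion and Distortion-Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Blahut-Arimoto (CBA) algorithm of Chen et al. computes the rate-distortion (RD) or distortion-rate (DR) function at a prescribed target by solving for the Lagrange multiplier in every iteration. We give a short, self-contained proof of its guarantees for both functions. These are the rate $O(1/n)$ and the operation count $O\big(\frac{MN\log N}{\varepsilon}(1+\log|\log\varepsilon|)\big)$, where $M$ and $N$ are the source and reproduction alphabet sizes. Each iteration multiplies a reproduction probability by a factor, and the product of these factors cannot exceed $N$. Hölder's inequality turns this fact into a lower bound on the whole RD curve, valid for arbitrary nonnegative multipliers. Evaluated at three distortions, this bound gives the RD estimate, the DR estimate, and the control of the multipliers that Newton's method requires. No optimality conditions, projection identities, divergence potential or subsequence argument are used.

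## 1 Introduction

Rate-distortion theory [3, 13] determines how far a source can be compressed at a given fidelity. For a source $X$ and a distortion measure $d$, its basic quantities are the RD and DR functions
$$
R(D)=\min_{P_{Y|X}:\ \mathbb E d(X,Y)\le D} I(X;Y),\qquad D(R)=\min_{P_{Y|X}:\ I(X;Y)\le R}\mathbb E\, d(X,Y).
$$
They are usually computed by the Blahut-Arimoto (BA) algorithm [1, 4], which minimizes $I(X;Y)+\lambda\,\mathbb E d(X,Y)$ for a fixed $\lambda$. Its convergence and its $O(1/n)$ rate are classical [5, 9]. Reaching a prescribed $D$ or $R$ in this way requires an outer search over $\lambda$.

The CBA algorithm of Chen, Wu, Ye, Wu, Zhang, Wu and Bai [6] avoids that search by choosing $\lambda$ in each iteration so that the constraint holds with equality. Their main results [6, Theorems 3.1–3.4] are a convergence rate and an operation count for each of the two functions. Hayashi [11] obtained a similar RD algorithm from the em algorithm for Bregman divergences. Yuan et al. [15] extended the multiplier update to problems with side information.

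The established route to such rates compares each iterate with an optimizer and shows that a Kullback-Leibler (KL) divergence from that optimizer falls by at least the current error. This is the method of Csiszár and Tusnády [10], of [6], and of the mirror descent analyses [7, 12]. The shortest version we know, for a fixed multiplier, is Zhao's [16].

In this paper we bound the RD curve from below instead. We insert the geometric mean of the likelihood ratios produced by the algorithm into the classical variational lower bound on mutual information [3, Sec. 2.5]. The idea of telescoping a multiplicative update coordinate by coordinate and then using log-convexity comes from the analysis of the John ellipsoid by Cohen, Cousins, Lee and Yang [8, Lemma 3.5]. They average the primal iterates of one fixed map. A geometric mean of likelihood ratios allows the map to change at every step, because it simply averages the multipliers. The RD and DR problems are then covered by one argument.

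Section 2 recalls the algorithm, and Section 3 states and proves the four theorems. Section 4 compares the proof with earlier ones and treats the endpoints. Section 5 concludes.

## 2 Constrained BA Algorithm

Let the source have probabilities $p_1,\dots,p_M>0$, and let there be $N$ reproduction letters. Logarithms are natural. We choose the unit of distortion so that $0\le d_{ij}\le1$; this only rescales $D$ and $\lambda$. A *channel* is a row-stochastic matrix $w$, and its *output* is $q_j=\sum_i p_iw_{ij}$. For a probability vector $r$, put
$$
f_D(w)=\sum_{i,j}p_iw_{ij}d_{ij},\qquad f_R(w,r)=\sum_{i,j}p_iw_{ij}\log\frac{w_{ij}}{r_j},\qquad I(w)=f_R(w,q).
$$
Here $I(w)$ is the mutual information. Since $f_R(w,r)-I(w)=\sum_jq_j\log(q_j/r_j)\ge0$, we have
$$
0\le I(w)\le f_R(w,r). \tag{2.1}
$$
Write
$$
D_{\min}=\sum_ip_i\min_jd_{ij},\qquad D_{\max}=\min_j\sum_ip_id_{ij},\qquad \bar d=\sum_ip_i\max_jd_{ij}\le 1 .
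$$
The targets are taken in the nontrivial ranges $D_{\min}<D<D_{\max}$ and $0<R<R(D_{\min})$; see Section 4.2 for the endpoints. In either case $N\ge2$ and some row of $(d_{ij})$ is nonconstant.

For a positive probability vector $r$ and $\lambda\ge0$, define
$$
w_{ij}(\lambda)=\frac{r_je^{-\lambda d_{ij}}}{Z_i},\qquad Z_i=\sum_jr_je^{-\lambda d_{ij}} .
$$
The algorithm starts from $r^{(1)}_j=1/N$. In iteration $k$ it takes $r=r^{(k)}$, selects a multiplier $\lambda_k$, and sets
$$
w^{(k)}=w(\lambda_k),\qquad r^{(k+1)}_j=\sum_ip_iw^{(k)}_{ij}. \tag{2.2}
$$
All entries remain positive. The rate and distortion of the $k$th iterate are denoted by
$$
R_k=f_R(w^{(k)},r^{(k)}),\qquad D_k=f_D(w^{(k)}).
$$

To describe the choice of $\lambda_k$, fix $r$ and let
$$
m_i=\sum_jw_{ij}(\lambda)d_{ij},\qquad V(\lambda)=\sum_{i,j}p_iw_{ij}(\lambda)(d_{ij}-m_i)^2\in(0,1].
$$
Differentiation in $\lambda$ gives
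$$
(\log w_{ij})'=m_i-d_{ij}\in[-1,1],\qquad |V'|=\Big|\sum_{i,j}p_iw_{ij}(d_{ij}-m_i)^3\Big|\le V. \tag{2.3}
$$
As $\lambda\to\infty$, the channel $w(\lambda)$ tends to a channel $w(\infty)$ of distortion $D_{\min}$.

### 2.1 The multiplier for the RD function

Here $\lambda_k$ is the root of
$$
G_R(\lambda)=f_D(w(\lambda))-D .
$$
We have $G_R'=-V\in[-1,0)$, $G_R(0)\ge D_{\max}-D>0$ and $G_R(\infty)=D_{\min}-D<0$. Hence there is a unique root $\rho$, and $\rho\ge D_{\max}-D$. For this problem we put
$$
D^*=D,\qquad h=(D_{\max}-D)/3 .
$$

### 2.2 The multiplier for the DR function

Here $\lambda_k$ is the positive root of
$$
G_D(\lambda)=f_R(w(\lambda),r)-R=-\sum_ip_i\log Z_i-\lambda f_D(w(\lambda))-R .
$$
We have $G_D'=\lambda V$ and $G_D(0)=-R<0$, while $G_D(\infty)\ge R(D_{\min})-R>0$ by (2.1). Hence there is a unique positive root $\rho$. From $Z_i\ge e^{-\lambda\max_jd_{ij}}$ we get $G_D(\lambda)\le\lambda\bar d-R$, so
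$$
\rho\ge R/\bar d\ge R. \tag{2.4}
$$
For this problem we put
$$
D^*=D(R),\qquad h=\min\{R,1\}/3 .
$$

### 2.3 The Newton step

Let $G$ stand for $G_R$ or $G_D$. In both cases $h\le1/3$ and $\rho\ge3h$. Running the algorithm *with tolerance* $\delta$ means that Newton's method is applied to $G$ until $|G(\lambda_k)|\le\delta$. Every iterate then meets its constraint to within $\delta$.

Newton's method needs a starting point, which [6] leaves unspecified. We evaluate $G$ at $h,2h,4h,\dots$ until the root is bracketed, bisect until the bracket has length at most $h$, and start from its midpoint. An evaluation of $G$ and $G'$ costs $O(MN)$ operations, as does the update (2.2). As in [6], an exponential or a logarithm counts as one operation.

## 3 Convergence Analysis

The following four statements are Theorems 3.1–3.4 of [6], with the constants made explicit. The first and third concern exact roots, and the second and fourth concern roots computed as in Section 2.3.

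**Theorem 3.1.** *The CBA algorithm for the RD function satisfies, for all $n\geq1$,*
$$
0\le f_R(w^{(n)},r^{(n)})-R(D)\le\frac{\log N}{n}.
$$

**Theorem 3.2.** *Let $0<\varepsilon\le1/e$. With a suitable tolerance $\delta\le\varepsilon$, the CBA algorithm for the RD function produces an iterate with $f_R(w^{(k)},r^{(k)})-R(D)\le\varepsilon$ within*
$$
O\Big(\frac{MN\log N}{\varepsilon}\big(1+\log|\log\varepsilon|\big)\Big) \tag{3.1}
$$
*operations. One may return the iterate of least objective value, or simply the last iterate once $\varepsilon\le1/\log N$.*

**Theorem 3.3.** *The CBA algorithm for the DR function satisfies, for all $n\ge1$,*
$$
0\le f_D(w^{(n)})-D(R)\le\frac{\bar d}{R}\cdot\frac{\log N}{n}.
$$

**Theorem 3.4.** *Let $0<\varepsilon\le1/e$. With a suitable tolerance $\delta\le\varepsilon$, the CBA algorithm for the DR function produces an iterate with $f_D(w^{(k)})-D(R)\le\varepsilon$ within the operation count (3.1). The iterate may be chosen as in Theorem 3.2.*

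**Remark 3.1.** In [6], the constant in (3.1) depends on the problem through bounds on the multipliers. Here it depends only on $h$ and on
$$
L=\frac{4}{\gamma}\Big(1+R\big(D_{\min}+\tfrac{\gamma}{2}\big)\Big),\qquad\text{where }\gamma=D^*-D_{\min}\in(0,1].
$$
Both $h$ and $L$ are determined by the target and the RD curve, with no other dependence on $M$ or $N$. In the DR case, $\gamma>0$ because $R<R(D_{\min})$.

### 3.1 Convergence analysis for the RD function

The two lemmas of this subsection serve both problems. Attach to the $k$th iterate the line of slope $-\lambda_k$ through $(D_k,R_k)$:
$$
\ell_k(x)=R_k+\lambda_k(D_k-x).
$$
The first lemma says that each line passes on or below the preceding iterate, and that the average line is nowhere more than $(\log N)/n$ above the RD curve.

**Lemma 3.1.** *For arbitrary multipliers $\lambda_k\ge0$, the iteration (2.2) satisfies*
$$
\ell_k(D_{k-1})\le R_{k-1}\qquad(k\ge2), \tag{3.2}
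$$
$$
\sum_{k=1}^n\ell_k(x)\le nR(x)+\log N\qquad(x\ge D_{\min}). \tag{3.3}
$$

**Proof.** For a channel $w$ with output $q$ and a positive matrix $t$, Jensen's inequality gives
$$
\sum_{i,j}p_iw_{ij}\log t_{ij}-I(w)=\sum_{w_{ij}>0}p_iw_{ij}\log\frac{q_jt_{ij}}{w_{ij}}\le\log\sum_{i,j}p_iq_jt_{ij}. \tag{3.4}
$$
Let $t^{(k)}_{ij}=w^{(k)}_{ij}/r^{(k)}_j=e^{-\lambda_kd_{ij}}/Z^{(k)}_i$. Then
$$
\sum_{i,j}p_iw_{ij}\log t^{(k)}_{ij}=\ell_k(f_D(w)), \tag{3.5}
$$
because each side is a constant minus $\lambda_kf_D(w)$, and both equal $R_k$ at $w=w^{(k)}$.

Take $t=t^{(k)}$ and $w=w^{(k-1)}$. Then $q=r^{(k)}$, so the right side of (3.4) is $\log1=0$. Thus $\ell_k(D_{k-1})\le I(w^{(k-1)})\le R_{k-1}$, which is (3.2).

Now take $t_{ij}=\prod_{k=1}^n(t^{(k)}_{ij})^{1/n}$. For every $j$, Hölder's inequality and (2.2) give
$$
\sum_ip_it_{ij}\le\prod_{k=1}^n\Big(\sum_ip_it^{(k)}_{ij}\Big)^{1/n}=\prod_{k=1}^n\Big(\frac{r^{(k+1)}_j}{r^{(k)}_j}\Big)^{1/n}\le N^{1/n}. \tag{3.6}
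$$
By (3.4) and (3.5), every channel satisfies $\sum_k\ell_k(f_D(w))\le nI(w)+\log N$. The lines are nonincreasing, so minimizing over channels with $f_D(w)\le x$ gives (3.3). ∎

**Proof of Theorem 3.1.** Since $D_k=D$ for all $k$, we have $\ell_k(D)=R_k$. By (3.2) the rates $R_k$ are nonincreasing, and (3.3) at $x=D$ gives $nR_n\le nR(D)+\log N$. Finally, $R_n\ge R(D)$ by (2.1). ∎

The second lemma bounds the total cost of root finding. Its Newton estimate is the standard one for functions whose second derivative is controlled by the first [2, 14]; we include the calculation.

**Lemma 3.2.** *Run either algorithm for $n\ge\log N$ iterations with tolerance $0<\delta\le1/4$. Then $\lambda_k\ge2h$ for all $k$, and $\sum_{k=1}^n\lambda_k\le nL$. The number of operations is*
$$
O\big(MNn\,(\log(L/h)+\log|\log\delta|)\big), \tag{3.7}
$$
*with an absolute implied constant.*

**Proof.** Consider one iteration, with exact root $\rho$. On $J=[\rho-h,\rho+h]$ we have $\lambda\ge2h$. Since $G'$ is $-V$ or $\lambda V$, (2.3) gives $|G''/G'|\le1+1/\lambda\le1/h$ on $J$. If $u=|\lambda-\rho|/h\le1$, the Newton successor $\lambda^+$ of $\lambda$ therefore satisfies
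$$
\frac{|\lambda^+-\rho|}{h}=\frac1h\Big|\int_\rho^\lambda\Big(1-\frac{G'(y)}{G'(\lambda)}\Big)dy\Big|\le\int_0^u(e^v-1)\,dv\le u^2 .
$$
We start with $u\le1/2$, so after $s$ steps $u\le2^{-2^s}$. Since $|G'|\le1+\rho$ on $J$, the residual is then at most $(1+\rho)h\,2^{-2^s}\le\rho\,2^{-2^s}$. Including the doubling and bisection, iteration $k$ thus takes
$$
O\big(\log(\rho_k/h)+\log|\log\delta|\big)
$$
evaluations, where $\rho_k$ is its exact root. It ends with $|\lambda_k-\rho_k|\le h/2$. In particular, $\lambda_k\ge2h$ and $\rho_k\le2\lambda_k$.

Next, $f_D(w(\rho_k))\ge D^*$. This is an equality for the RD problem, and it follows from (2.1) for the DR problem. By (2.3),
$$
w_{ij}(\lambda_k)\ge e^{-1/6}w_{ij}(\rho_k)\ge\tfrac34w_{ij}(\rho_k).
$$
The quantity $f_D(w)-D_{\min}=\sum_{i,j}p_iw_{ij}(d_{ij}-\min_ld_{il})$ is a nonnegative combination of the entries of $w$, so $D_k-D_{\min}\ge3\gamma/4$. Applying (3.3) at $x=D_{\min}+\gamma/2$ and using $R_k\ge0$, we obtain
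$$
\frac\gamma4\sum_{k=1}^n\lambda_k\le nR(x)+\log N\le n\big(R(x)+1\big).
$$
This says that $\sum_k\lambda_k\le nL$. Concavity of the logarithm now gives $\sum_k\log(\rho_k/h)\le n\log(2L/h)$, and (3.7) follows. ∎

**Proof of Theorem 3.2.** Take $n=\lceil2\log N/\varepsilon\rceil$. Since $|D_k-D|\le\delta$, inequality (3.3) at $x=D$ and Lemma 3.2 give
$$
\min_{k\le n}R_k-R(D)\le\frac{\log N}{n}+L\delta. \tag{3.8}
$$
For $\delta=\varepsilon/(2L)$ this is at most $\varepsilon$, and (3.7) becomes (3.1).

For the last iterate, (3.2) gives $R_k\le R_{k-1}+2\delta\lambda_k$, so $R_n\le\min_kR_k+2nL\delta$. Hence $R_n$ obeys (3.8) with $(2n+1)\delta$ in place of $\delta$, and it suffices to divide the tolerance by $2n+1$. If $\varepsilon\le1/\log N$, then $n=O(\varepsilon^{-2})$, so (3.7) is still of the form (3.1). ∎

### 3.2 Convergence analysis for the DR function

The DR problem needs no further lemma.

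**Proof of Theorem 3.3.** Now $R_k=R$, and $\lambda_k\ge R/\bar d>0$ by (2.4). Thus (3.2) says that $D_k\le D_{k-1}$, and (2.1) shows that $D_n\ge D(R)$. At $x=D(R)$ we have $R(x)\le R$, so (3.3) gives
$$
\frac{nR}{\bar d}\big(D_n-D(R)\big)\le\sum_{k=1}^n\lambda_k\big(D_k-D(R)\big)\le\log N .\qquad∎
$$

**Proof of Theorem 3.4.** Take $n=\lceil\log N/(h\varepsilon)\rceil$. Since $|R_k-R|\le\delta$, inequality (3.3) at $x=D(R)$ gives $\sum_k\lambda_k(D_k-D(R))\le\log N+n\delta$. As $\lambda_k\ge2h$, it follows that
$$
\min_{k\le n}D_k-D(R)\le\frac1{2h}\Big(\frac{\log N}{n}+\delta\Big). \tag{3.9}
$$
For $\delta=h\varepsilon$ this is at most $\varepsilon$, and (3.7) becomes (3.1).

For the last iterate, (3.2) gives $D_k\le D_{k-1}+\delta/h$. Hence $D_n$ obeys (3.9) with $(2n+1)\delta$ in place of $\delta$. We again divide the tolerance by $2n+1$, which preserves (3.1) when $\varepsilon\le1/\log N$. ∎

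## 4 Discussions

### 4.1 Comparison with earlier proofs

The proof of the RD rate in [6] identifies both partial minimizers from the Lagrangian and derives a divergence identity for each. It then uses convexity of the KL divergence and activeness of the constraint at the optimum to telescope $D_{KL}(r^*\|r^{(k)})$. The main calculation is repeated for each of the other three theorems, and a subsequence argument is added to bound the multipliers. The em approach [11] builds on the Pythagorean theorem for Bregman projections and, as [6] observes, does not directly fit the DR iteration. Zhao's proof [16] treats a fixed multiplier and uses the optimality conditions, Cover's ascent lemma and a KL potential.

Here the one-step comparison with an optimizer is replaced by the single line (3.6), which involves only the iterates. Descent comes from the same variational bound (3.4), and the bound on the multipliers is one more instance of (3.3). Neither the rates nor (3.4) are new, and (3.3) can also be reached by summing the classical one-step inequality behind [9, 10]. The simplification lies in the direct derivation of (3.3) and in its use for all four theorems.

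The proof also settles three points that the complexity analysis of [6] passes over.

- With inexact roots, the descent lemma of [6] no longer applies. Inequality (3.2) bounds the possible increase of the objective.
- Local quadratic convergence of Newton's method must be made uniform over the outer iterations. Lemma 3.2 gives a basin whose radius does not depend on $r^{(k)}$.
- The subsequence argument of [6] takes the limit of a quotient whose denominator may vanish when some $r^{(k)}_j\to0$. Only the mean of the multipliers is needed here, so no such limit occurs.

### 4.2 The endpoints

At $D=D_{\min}$, the function $G_R$ has no finite root, and the iteration is read with $\lambda_k=\infty$. Let $A_i=\arg\min_jd_{ij}$. Then
$$
t^{(k)}_{ij}=\frac{\mathbf 1\{j\in A_i\}}{\sum_{l\in A_i}r^{(k)}_l},\qquad w^{(k)}_{ij}=r^{(k)}_jt^{(k)}_{ij}.
$$
Letters in $\bigcup_iA_i$ keep positive mass, and for all other letters the left side of (3.6) is zero. A channel of distortion $D_{\min}$ is supported where $t^{(k)}>0$, and for such a channel the left side of (3.5) equals $R_k$. The proof of Lemma 3.1 therefore applies at $x=D_{\min}$ with $\ell_k\equiv R_k$. Theorem 3.1 follows, and so does Theorem 3.2, since no root finding is needed.

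For $R\ge R(D_{\min})$, the DR algorithm need not be defined. For example, $G_D$ has no root for a uniform binary source with Hamming distortion. The proof of Theorem 3.3 remains valid for any $R>0$ as long as the roots exist. The remaining values, $D(0)=D_{\max}$ and $R(D)=0$ for $D\ge D_{\max}$, require no computation.

## 5 Conclusion

The convergence rates of the CBA algorithm for the RD and DR functions follow from one lemma, proved with the inequalities of Jensen and Hölder. Together with a one-dimensional Newton estimate, the same lemma gives both operation counts. Because it holds for arbitrary nonnegative multipliers, it also gives a computable lower bound on the whole RD curve under any other rule for updating them.
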